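# An Elementary Analysis of the Bayesian Balsubramani-Freund Label Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In Programmatic Weak Supervision (PWS), a *label model* turns the votes of several unreliable *labeling functions* (LFs) into one labeling of a dataset. An [2025] introduced the Bayesian Balsubramani-Freund (BBF) label model, proved it consistent, and bounded its error. That proof goes through an auxiliary polytope, perturbed KKT conditions, and earlier results on the non-Bayesian model. In this paper, we give a short, self-contained proof of the same statements. We write the first-order condition for BBF in terms of the priors' pseudo-counts and apply the AM-GM inequality once, which eliminates the unknown prediction from the error bound. The argument also yields rates of convergence in terms of the hyperparameters, a question An left open.

## 1 Introduction

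Expert labels are often the most expensive part of training a classifier. PWS replaces them with LFs, cheap rules that may err, abstain, and contradict each other [Ratner et al., 2016]. The label model has to reconcile these rules. A basic test of a label model is *consistency*: given increasingly accurate information about the LFs, it should approach the best prediction it can express.

BBF [An, 2025] receives that information through Beta priors on the LF accuracies and a Dirichlet prior on the class frequencies. Its prediction $g^{bbf}$ maximizes entropy plus log prior density and lies in an exponential family $\mathcal G$. Let $g^*$ be the member of $\mathcal G$ closest in KL divergence to the true label probabilities $\eta$. An's main theorem says that $g^{bbf}\to g^*$ as the priors concentrate on the true accuracies and frequencies. A companion theorem bounds the divergence between the two.

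We prove both theorems directly, along with the lemma they rest on. Lemma 5.1 and Theorems 5.2 and 5.3 below contain An's results with the same numbers.

1. (Form of Solution) The weights of $g^{bbf}$ are read off from the first-order condition.
2. (Consistency) One inequality compares $g^{bbf}$ with any fixed member of $\mathcal G$. Convergence to $g^*$ then follows from the definition of $g^*$.
3. (Error Bound) An's bound is a consequence of an exact identity, and the weights converge too.
4. (Rates of Convergence) As a by-product, correctly centered priors of strength $s$ give error of order exactly $s^{-2}$, unless $g^*$ is uniform.

## 2 Related Work

One line of work treats labeling as a game against an adversary who is constrained by the LF accuracies. It begins with Balsubramani and Freund [2015]. An and Dasgupta [2024] showed that under log loss this model (BF) maximizes entropy over a polytope, and that it is consistent. An [2025] analyzes BBF by reducing it to BF, and we know of no other published proof for BBF. The first equality in our Lemma 4.1 is also used in those two papers. We reprove it in one line.

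Penalized maximum entropy has been studied more generally. Dudík et al. [2007] use convex duality to compare the penalized solution with an arbitrary member of the exponential family, and Theorem 5.2(a) is a guarantee of that type. The link between moment matching, maximum entropy, and best KL approximation is classical [Csiszár, 1975, Della Pietra et al., 1997]. So is the convergence of penalty methods [Fiacco and McCormick, 1968].

The technique closest to ours comes from inverse problems. Burger and Osher [2004] and Burger et al. [2007] bound the Bregman distance between regularized and exact solutions when the limit problem has a Lagrange multiplier. Benning and Burger [2011] extend such bounds to other data terms, including KL divergence. From this literature we borrow the step of pairing a difference of optimality conditions with a difference of solutions. Square roots of log-barrier weights, which appear in our bound, are also standard coordinates in target-following interior point methods [Roos et al., 2005]. What we add is the observation that, for BBF, a free shift of the weights makes the pairing amenable to AM-GM term by term.

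## 3 Preliminaries

We use the notation of An [2025] without vector arrows. There are $N$ datapoints, $K\ge2$ classes, and $W$ LFs. A *labeling* $z\in\Delta_K^N$ consists of one distribution $z_i$ on $[K]$ for each datapoint. The true labeling $\eta$ is arbitrary and may have zero entries.

On datapoint $i$, LF $w$ outputs a distribution $y_{iw}\in\Delta_K$, or the zero vector if it abstains. It predicts on $N_w\ge1$ points. Nothing else is assumed, so duplicate LFs are allowed. Define $A\in\mathbb R^{(W+K)\times NK}$ by

$$(Az)_w=\frac1{N_w}\sum_{i=1}^N y_{iw}^\top z_i,\qquad (Az)_{W+j}=\frac1N\sum_{i=1}^N z_{ij}.$$

The vector $b^*=A\eta$ lists the true LF accuracies $b_w^*$, followed by the true class frequencies $\omega_j^*$.

We measure distance by $d(\mu,\nu)=\sum_{i,j}\mu_{ij}\log(\mu_{ij}/\nu_{ij})$, with $0\log0=0$ throughout. The only outside fact we need beyond calculus and linear algebra is Pinsker's inequality, $\|\mu_i-\nu_i\|_1^2\le2\,KL(\mu_i,\nu_i)$ [Cover and Thomas, 2006]. Summed over $i$, it gives the Euclidean bound

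$$\|\mu-\nu\|^2\le 2\,d(\mu,\nu).\tag{1}$$

### 3.1 Bayesian Balsubramani-Freund

Given hyperparameters $\alpha_j,\rho_{w1},\rho_{w2}\ge1$, the prediction $g^{bbf}$ is the labeling that maximizes

$$F(z)=-z^\top\log z+\sum_{j=1}^K(\alpha_j-1)\log(Az)_{W+j}+\sum_{w=1}^W\Big[(\rho_{w1}-1)\log(Az)_w+(\rho_{w2}-1)\log\big(1-(Az)_w\big)\Big].$$

All limits keep $A$ and $\eta$ fixed. We say that the priors *concentrate* if every hyperparameter tends to infinity and, for all $w$ and $j$,

$$\rho_{w1}-1-b_w^*(\rho_{w1}+\rho_{w2}-2)\to0,\qquad \alpha_j-1-\omega_j^*\Big(\sum_{j'}\alpha_{j'}-K\Big)\to0.$$

This is the hypothesis of An's consistency theorem.

### 3.2 The Best Approximator

The exponential family is $\mathcal G=\{g^{(\theta)}:\theta\in\mathbb R^{W+K}\}$, where

$$g^{(\theta)}_{ij}=\frac{\exp((A^\top\theta)_{ij})}{Z_i(\theta)},\qquad Z_i(\theta)=\sum_{j=1}^K\exp((A^\top\theta)_{ij}).$$

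As in An [2025], $g^*=g^{(\theta^*)}$ denotes a minimizer of $d(\eta,\cdot)$ over $\mathcal G$. This definition presupposes that the minimum is attained. Appendix C.1 shows that consistency holds even when it is not.

A member of $\mathcal G$ never has unique weights, since adding one constant to all $K$ class weights changes nothing. A statement such as $\theta^{bbf}\to\theta^*$ therefore needs a convention, and for it we take the weights of minimum Euclidean norm. Our inequalities hold for every choice of weights.

## 4 Our Proposed Approach

We first rewrite the objective so that the Beta and Dirichlet terms look alike.

### 4.1 Pseudo-Counts

For each LF, append its error rate to $Az$ in position $\bar w=W+K+w$. This gives a vector $p(z)\in\mathbb R^{2W+K}$ with

$$p_r(z)=(Az)_r\quad(r\le W+K),\qquad p_{\bar w}(z)=1-(Az)_w.$$

Each $(Az)_r$ is a weighted average of entries of $z$. If $z>0$, those entries lie in $(0,1)$, so $p(z)>0$.

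With *pseudo-counts* $c_w=\rho_{w1}-1$, $c_{\bar w}=\rho_{w2}-1$, and $c_{W+j}=\alpha_j-1$, the objective is

$$F(z)=-z^\top\log z+\sum_r c_r\log p_r(z).$$

The indices split into one *block* per prior: the pairs $\{w,\bar w\}$ and the set of $K$ class indices. Let $s_r$ be the total pseudo-count of the block containing $r$, and let $s_{\min},s_{\max}$ be the smallest and largest totals. Put

$$p^*=p(\eta),\qquad \epsilon_r=c_r-s_rp_r^*.$$

Since $\epsilon_{\bar w}=-\epsilon_w$, the priors concentrate exactly when $c_r\to\infty$ and $\epsilon_r\to0$ for every $r$.

On each block, $p(z)$ sums to one and $s_r$ is constant. Hence every labeling $z$ satisfies

$$\sum_r s_r\big(p_r^*-p_r(z)\big)=0.\tag{2}$$

### 4.2 Weights

A vector $v\in\mathbb R^{2W+K}$ determines weights $Tv\in\mathbb R^{W+K}$ through $(Tv)_w=v_w-v_{\bar w}$ and $(Tv)_{W+j}=v_{W+j}$. In the other direction, we pad any $\theta\in\mathbb R^{W+K}$ with $\theta_{\bar w}=0$, so that $T$ sends the padded vector back to $\theta$.

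**Lemma 4.1.** *If $\theta=Tv$, then all labelings $z,z'$ satisfy*

$$(z-z')^\top\log g^{(\theta)}=\theta^\top(Az-Az')=v^\top\big(p(z)-p(z')\big).$$

## 5 Statistical Analysis of BBF

We state the results here and prove them in the Appendix.

### 5.1 The Weights of $g^{bbf}$

Entropy has infinite slope at the boundary of the simplex. The maximizer is therefore interior, and we can differentiate there.

**Lemma 5.1.** *For $c\ge0$, the function $F$ has a unique maximizer $g^{bbf}$. It is strictly positive and equals $g^{(Tv)}$ for $v_r=c_r/p_r(g^{bbf})$. In particular, $g^{bbf}\in\mathcal G$.*

### 5.2 Consistency

The difficulty is that these weights are ratios whose numerators tend to infinity and whose denominators $p_r=p_r(g^{bbf})$ are unknown. However, we never need to estimate them. When we compare $g^{bbf}$ with a fixed $g^{(\theta)}$, each $p_r$ enters twice, once as $p_r$ and once as $1/p_r$. Equation 2 lets us add $s_r$ to $\theta_r$ for free, after which both terms have the same sign. AM-GM then cancels $p_r$. What remains is controlled by

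$$E(\theta)=\sum_r\frac{(\epsilon_r-\theta_rp_r^*)^2}{c_r}.$$

**Theorem 5.2.**

*(a) If $c>0$ and $\|\theta\|_\infty\le s_{\min}$, then*

$$d(\eta,g^{bbf})-d(\eta,g^{(\theta)})+d(g^{bbf},g^{(\theta)})\le E(\theta).$$

*(b) If the priors concentrate, then $g^{bbf}\to g^*$. It is enough that $c_r\to\infty$ and $\epsilon_r=o(\sqrt{c_r})$ for every $r$.*

### 5.3 Rates of Convergence

An's error bound follows from Lemma 4.1 once we know that $Ag^*=b^*$.

**Theorem 5.3.** *Let $c\ge0$.*

*(a) For any weights $\theta^*$ of $g^*$ and $\theta^{bbf}$ of $g^{bbf}$,*

$$d(g^*,g^{bbf})+d(g^{bbf},g^*)=(\theta^*-\theta^{bbf})^\top(b^*-Ag^{bbf}).$$

*Consequently $d(g^*,g^{bbf})\le(|\theta^*|+|\theta^{bbf}|)^\top|b^*-Ag^{bbf}|$, with absolute values taken coordinatewise.*

*(b) If the priors concentrate, the minimum norm weights satisfy $\theta^{bbf}\to\theta^*$.*

The right side in (a) involves the prediction itself, so it does not give a rate in advance. The next result does. It is not needed for the theorems above.

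**Proposition 5.4.**

*(a) If $c>0$ and $\|\theta^*\|_\infty\le s_{\min}$, then $d(g^*,g^{bbf})+d(g^{bbf},g^*)\le E(\theta^*)$.*

*(b) If the priors concentrate, then $d(g^*,g^{bbf})=O(s_{\min}^{-2})$. If also $g^*$ is not the uniform labeling, then $d(g^*,g^{bbf})=\Omega(s_{\max}^{-2})$.*

An's consistency experiments take $c=sp^*$ for a scalar $s>0$. In that case, (a) bounds the error by $\frac1s\sum_{r\le W+K}b_r^*(\theta_r^*)^2$ whenever $s\ge\|\theta^*\|_\infty$. Part (b) gives the asymptotic order $\Theta(s^{-2})$ for non-uniform $g^*$.

## 6 Comparison with Other Proofs

The proof in An [2025, Appendix D] takes eight subsections. It builds a polytope around $b^*$ and $Ag^{bbf}$, then derives the dual and KKT conditions of BF on that polytope. It constructs barrier parameters and multipliers, separately for the Beta and Dirichlet terms, and argues that the barrier parameters diverge. From An and Dasgupta [2024] it imports the form of the BF solution, a Pythagorean theorem, BF's consistency, and a sensitivity bound. Our proof uses none of these steps.

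One could also adapt a general method. A penalty argument would show that the normalized penalty at $b^*$ vanishes, extract limit points, and prove that they satisfy $Az=b^*$ and maximize entropy there. It would then need the duality between maximum entropy and KL approximation to identify the limit, and it would give no rate. The approach of Dudík et al. [2007] is quantitative, but needs Fenchel duality and control of the conjugate of the penalty. Either route would still need the form of the solution for Theorem 5.3.

Given that form, our consistency proof is a single chain of four lines followed by the definition of $g^*$. It has no dual problem, constrained problem, or subsequence argument, and does not even use $Ag^*=b^*$.

## 7 Limitations

As in the original analysis, the data are fixed and the priors concentrate on quantities that an unsupervised user does not know. Our results do not explain why BBF does well with default hyperparameters. The explicit bound also requires $s_{\min}\ge\|\theta^*\|_\infty$. Because the rows of $A$ are normalized, this threshold can be of order $N$. Finally, when no best approximator exists in $\mathcal G$, we prove convergence but give no rate.

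## A Appendix Overview

- Section B is the complete proof of the main results, Theorems 5.2 and 5.3.
- Section C proves the two additions: consistency without an attained minimum, and Proposition 5.4.

Throughout, $g$ abbreviates $g^{bbf}$ and $p_r$ abbreviates $p_r(g)$.

## B The Main Results

### B.1 Form of Solution (Lemmas 4.1 and 5.1)

*Proof of Lemma 4.1.* We have $\log g^{(\theta)}_{ij}=(A^\top\theta)_{ij}-\log Z_i(\theta)$. The normalizers drop out because $\sum_j(z_{ij}-z'_{ij})=0$, which gives the first equality. The second follows from $p_{\bar w}(\cdot)=1-p_w(\cdot)$ and the definition of $T$. $\square$

*Proof of Lemma 5.1.* The function $F$ is upper semicontinuous on the compact set $\Delta_K^N$, finite at the uniform labeling $u$, and strictly concave where finite. So it has a unique maximizer $g$, and $F(g)$ is finite.

Move from $g$ to $(1-t)g+tu$. Every summand of $F$ is concave and finite at both $g$ and $u$, so it decreases by at most a constant times $t$. If some $g_{ij}$ were zero, its entropy summand would increase by $(t/K)\log(K/t)$. For small $t>0$ this gain exceeds all the losses, contradicting maximality. Hence $g>0$, and so $p(g)>0$.

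We may now move a small mass in either direction between any two labels of one datapoint. By maximality,

$$\frac{\partial F}{\partial z_{ij}}(g)=-1-\log g_{ij}+(A^\top Tv)_{ij},\qquad v_r=\frac{c_r}{p_r},$$

does not depend on $j$. This says that $g=g^{(Tv)}$. $\square$

### B.2 Consistency (Theorem 5.2)

*Proof.* (a) Put $a_r=s_r+\theta_r$, which is nonnegative by assumption. By the definition of $d$, the left side of (a) equals

$$
\begin{aligned}
(\eta-g)^\top\big(\log g^{(\theta)}-\log g\big)
&=\sum_r\Big(a_r-\frac{c_r}{p_r}\Big)(p_r^*-p_r)\\
&=\sum_r\Big[a_rp_r^*+c_r-\Big(a_rp_r+\frac{c_rp_r^*}{p_r}\Big)\Big]\\
&\le\sum_r\Big(\sqrt{c_r}-\sqrt{a_rp_r^*}\Big)^2\\
&\le\sum_r\frac{(c_r-a_rp_r^*)^2}{c_r}=E(\theta).
\end{aligned}\tag{3}
$$

The first line applies Lemma 4.1 to $g^{(\theta)}$ and, by Lemma 5.1, to $g$, and then adds Equation 2. The third line is AM-GM:

$$a_rp_r+\frac{c_rp_r^*}{p_r}\ge2\sqrt{a_rp_r^*c_r}.$$

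The fourth uses $|\sqrt x-\sqrt y|\le|x-y|/\sqrt x$ and $c_r-a_rp_r^*=\epsilon_r-\theta_rp_r^*$.

(b) Since $s_r\ge c_r\to\infty$, part (a) eventually applies to $\theta^*$. Since $g\in\mathcal G$, the definition of $g^*$ gives $d(\eta,g)\ge d(\eta,g^*)$. Therefore

$$d(g,g^*)\le\sum_r\frac{(\epsilon_r-\theta_r^*p_r^*)^2}{c_r}\to0,$$

and $g\to g^*$ by Equation 1. $\square$

### B.3 Error Bound and Weights (Theorem 5.3)

*Proof.* (a) The function

$$\theta\mapsto d(\eta,g^{(\theta)})=\eta^\top\log\eta-\theta^\top b^*+\sum_i\log Z_i(\theta)$$

has gradient $Ag^{(\theta)}-b^*$. It is minimized at $\theta^*$, so $Ag^*=b^*$. Lemma 4.1 now gives

$$d(g^*,g)+d(g,g^*)=(g^*-g)^\top(\log g^*-\log g)=(\theta^*-\theta^{bbf})^\top(b^*-Ag).$$

The stated bound follows from $d(g,g^*)\ge0$ and the triangle inequality.

(b) Let $C$ be the linear map that subtracts from each datapoint's $K$ coordinates their mean. The weights of $f\in\mathcal G$ are exactly the solutions of $CA^\top\theta=C\log f$. The solution of minimum norm is

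$$\theta=(CA^\top)^+C\log f,\tag{4}$$

where $^+$ denotes the pseudoinverse. This is continuous in $f>0$, and $g\to g^*>0$ by Theorem 5.2. Hence $\theta^{bbf}\to\theta^*$. $\square$

*Remark B.1.* Any other weight vector of $g^*$ differs from the minimum norm one by an element of $\ker(CA^\top)$. Adding that same element to $\theta^{bbf}$ shows that every choice of $\theta^*$ is a limit of weights of $g^{bbf}$.

## C The Remaining Results

### C.1 Consistency When the Minimum Is Not Attained

The map $d(\eta,\cdot):\Delta_K^N\to[0,\infty]$ is continuous and is finite on $\mathcal G$. It therefore attains a finite minimum on the compact closure $\overline{\mathcal G}$. In this subsection only, $g^*$ is a minimizer over $\overline{\mathcal G}$.

**Lemma C.1.** *Theorem 5.2(b) holds for this $g^*$. Moreover, $g^*$ maximizes entropy over $P^*=\{z\in\Delta_K^N:Az=b^*\}$.*

*Proof.* Choose $f_k=g^{(\theta^k)}\to g^*$. For fixed $k$ we have $E(\theta^k)\to0$, and $d(\eta,g)\ge d(\eta,g^*)$ as before. Theorem 5.2(a) and Equation 1 give

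$$\limsup\|g-g^*\|\le\sqrt{2\big(d(\eta,f_k)-d(\eta,g^*)\big)}+\|f_k-g^*\|.$$

The right side tends to zero as $k\to\infty$, which proves the first claim.

For any $\phi\in\mathbb R^{W+K}$, the labelings $g^{(\theta^k+\phi)}$ converge to the labeling proportional to $g^*_{ij}\exp((A^\top\phi)_{ij})$. That labeling lies in $\overline{\mathcal G}$, and the value of $d(\eta,\cdot)$ there is

$$d(\eta,g^*)-\phi^\top b^*+\sum_i\log\sum_jg^*_{ij}\exp((A^\top\phi)_{ij}).$$

This is smallest at $\phi=0$, and differentiating gives $Ag^*=b^*$. Finally, for $z\in P^*$, the inequality $d(z,f_k)\ge0$ and Lemma 4.1 give

$$-z^\top\log z\le-z^\top\log f_k=-g^{*\top}\log f_k\to-g^{*\top}\log g^*.\qquad\square$$

### C.2 Rates of Convergence (Proposition 5.4)

*Proof.* Here $g^*\in\mathcal G$ again. Write $J=d(g^*,g)+d(g,g^*)$ and $\delta=p^*-p(g)$.

(a) By Lemma 4.1 and Theorem 5.3(a), the left side of Equation 3 at $\theta=\theta^*$ equals $J$.

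(b) Use minimum norm weights. We know that $g\to g^*>0$, and so $p(g)\to p(g^*)=p^*>0$. Define

$$v_r=\frac{c_r}{p_r}-s_r=\frac{s_r\delta_r+\epsilon_r}{p_r}.$$

The first line of Equation 3 becomes

$$0\le J=\sum_r(\theta_r^*-v_r)\delta_r=\sum_r\Big(\theta_r^*-\frac{\epsilon_r}{p_r}\Big)\delta_r-\sum_r\frac{s_r\delta_r^2}{p_r}.$$

On the right, the first sum is $O(\|\delta\|)$ and the second is at least $s_{\min}\|\delta\|^2$. Hence $\|\delta\|=O(1/s_{\min})$.

The map in Equation 4 is Lipschitz near $g^*$, so Equation 1 gives $\|\theta^*-\theta^{bbf}\|=O(\sqrt J)$. Since $b^*-Ag$ is a subvector of $\delta$, Theorem 5.3(a) yields $J=O(\sqrt J\,\|\delta\|)$. Thus $J=O(\|\delta\|^2)=O(s_{\min}^{-2})$.

For the lower bound, note that $g=g^{(Tv)}$. Indeed, subtracting $s_r$ from the ratios in Lemma 5.1 leaves the LF weights unchanged and shifts all class weights equally. Suppose $s_{\max}\|\delta\|\to0$ along a subsequence. Then $v\to0$ along it, so $g^*$ is uniform. For non-uniform $g^*$ we conclude that $\|\delta\|=\Omega(1/s_{\max})$. Finally, $\delta=p(g^*)-p(g)$ is a fixed linear function of $g^*-g$, so Equation 1 gives $d(g^*,g)=\Omega(\|\delta\|^2)=\Omega(s_{\max}^{-2})$. $\square$
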